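# CONVERGENCE OF REGULARIZED EQUILIBRIA IN ENERGY MARKETS WITH WITHHOLDING AND BOUNDED PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luna, Sagastizábal, Filiberti, Gabriel and Solodov regularize the dual of the follower's linear program in a multi-leader game. They show that, for fixed decisions of the leaders, the scheme selects a price of minimal norm as its parameter β vanishes. We extend their theorem to decisions that vary with β, and then to the equilibria themselves. The equilibrium results cover linear network markets with bounded prices, in which leaders may withhold quantities and reduce price bids down to cost, and every finite convex regularizer that is nondecreasing in the rents. All accumulation points of regularized equilibria are equilibria of the original game. Conversely, the bids and profits of every pure equilibrium are within O(β) of those of a regularized O(β)-equilibrium, and the order of this tolerance is sharp. Mixed O(β)-equilibria always exist. The limit price maximizes the rent of every leader: in a single-node market in which some generator is dispatched, it is the largest clearing price. For this class we also answer an open question on existence. A small regularization cannot create a pure equilibrium, but it can destroy all equilibria.

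**Key words.** equilibrium problems with equilibrium constraints; dual regularization; payoff security; capacity withholding; energy markets.

**AMS subject classifications.** 90C33, 90C31, 91A10, 91A65

## 1. Introduction.

In an electricity auction, agents offer prices and quantities to an independent system operator (ISO). The ISO solves a linear program, whose primal solution is the dispatch and whose multipliers are the prices. Strategic agents anticipate this response, which leads to an equilibrium problem with equilibrium constraints (EPEC). Since neither the dispatch nor the prices need be unique, the bids do not determine the profits.

To address this ambiguity, Luna, Sagastizábal, Filiberti, Gabriel and Solodov [15] subtract a convex term βh from the ISO's dual objective. Their main result, [15, Theorem 3.3], states that accumulation points of the regularized multipliers minimize h over the optimal multipliers. For a single node, the limit is the smallest clearing price [15, Theorem 4.3]. In both proofs the bids stay fixed while β → 0. Equilibrium bids, however, depend on β. These theorems therefore do not say whether regularized equilibria approach equilibria of the original problem, nor which prices they carry. The effect of the regularization on existence is left open in [15, §3.2].

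We first remove the restriction to fixed bids. Theorem 3.2 holds for any linear program and any finite convex h. It identifies the selected multipliers when the costs converge at any rate and the right-hand side moves by O(β). Minimality of h survives movements of order o(β), whereas movements of order β can produce any optimal multiplier.

Our main result, Theorem 4.3, treats the movements that occur at equilibrium. It applies to markets with linear network constraints and bounded prices, whose leaders own any number of units and are free to lower their quantities and markups. The regularizer must be nondecreasing in the rents, as in [15, Assumption 4.1]. We prove the following.

- Regularization changes the best-response value of each leader by O(β), uniformly in the rivals' strategies, however ties are broken.
- The equilibrium bids and profits of the original game are exactly the limits of those of approximate regularized equilibria with vanishing tolerance. The approximation has order β for pure equilibria and order at most √β for mixed ones.
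- Mixed O(β)-equilibria always exist, and the original game has an exact mixed equilibrium.
- The limit multiplier maximizes the rent of every leader.

The last item reverses the selection obtained for fixed bids. The reason is that a leader can undo the regularization by withholding a quantity of order β. On a network, it is not evident which units should withhold. The key step, Lemma 3.4, provides a bounded direction of withholding that works against all bids of the rivals at once.

Section 2 describes the model and related work. Section 3 studies the lower level with moving data, and Section 4 proves the main theorem. Section 5 examines a test market from [15], the sharpness of the estimates, and the role of the assumptions.

## 2. On energy markets and their regularization.

Throughout, $|\cdot|$ is the $\ell_\infty$-norm and $[\cdot]^+$ is the componentwise positive part.

### 2.1. The setting.

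We write LP$(b,c)$ for the primal-dual pair

$$
\min\{c^\top y: By=b,\ y\ge0\},\qquad \max\{b^\top\mu: B^\top\mu\le c\},
$$

and $D(b,c)$ for its dual solution set. The matrix $B$ is fixed, while $b$ and $c$ depend on the leaders' decisions. Let $h$ be a finite convex function. The projection that [15] applies to $\mu$ is absorbed in $h$. For $\beta>0$, the regularized pair of [15, Proposition 3.1] is

$$
\min_{y\ge0,\,s}\{c^\top y+\beta h^*(s): By+\beta s=b\},\qquad
\max_\mu\{b^\top\mu-\beta h(\mu): B^\top\mu\le c\}. \tag{2.1}
$$

Its dual solution set is denoted by $D_\beta(b,c)$. Since $h$ is finite and the constraints are polyhedral, $\mu\in D_\beta(b,c)$ if and only if there are $y$ and $s$ such that

$$
s\in\partial h(\mu)\quad\text{and}\quad (y,\mu)\text{ solves LP}(b-\beta s,c). \tag{2.2}
$$

The duality gap in (2.1) equals $(c-B^\top\mu)^\top y+\beta\,(h(\mu)+h^*(s)-s^\top\mu)$. Hence, given any $\mu\in D_\beta(b,c)$, the primal solutions are exactly the pairs $(y,s)$ satisfying (2.2).

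### 2.2. A network ISO problem and its equilibria.

There are $n$ units, partitioned into sets $J_1,\dots,J_N$ owned by $N$ leaders. Unit $k$ has marginal cost $\varphi_k$. It offers a quantity $g_k$ at the price $p_k=\varphi_k+m_k$, where $m_k$ is the markup. Leader $i$ chooses $x^i=(m_k,g_k)_{k\in J_i}$ in a set $X_i$, and $X=\prod_iX_i$. The ISO solves

$$
\min_{l,z}\ \{p^\top l+q^\top z:\ \ Al+Ez=d\ \ (\pi),\quad l\le g\ \ (\lambda),\quad l,z\ge0\}. \tag{2.3}
$$

The matrices $A$ and $E$ are arbitrary. The vector $z$ collects flows, slacks, nonstrategic supply and unserved demand. Leader $i$ maximizes the profit

$$
u_i(l,\pi)=\sum_{k\in J_i}\big((A^\top\pi)_k-\varphi_k\big)\,l_k .
$$

A strategic buyer is modeled by a unit whose column has the opposite sign and whose cost is minus its valuation. Problem (2.3) is LP$(b(x),c(x))$ with

$$
y=(l,\,g-l,\,z),\quad \mu=(\pi,\lambda),\quad b(x)=(d,-g),\quad c(x)=(p,0,q),\quad
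B=\begin{bmatrix}A&0&E\\-I&-I&0\end{bmatrix}.
$$

Its dual constraints read

$$
\pi\in\Pi:=\{\pi:E^\top\pi\le q\},\qquad \lambda\ge\lambda(\pi,p):=[A^\top\pi-p]^+ .
$$

The components of $\lambda(\pi,p)$ are the marginal rents of the units.

**Assumption 2.1** (Withholding, bounded prices and monotone penalty).

- (A1) *Each $X_i$ is a nonempty compact subset of the nonnegative orthant, and $0\le\hat x^i\le x^i\in X_i$ implies $\hat x^i\in X_i$.*
- (A2) *The set $\Pi$ is nonempty and bounded.*
- (A3) *The function $h$ is finite and convex, and $h(\pi,\lambda)\le h(\pi,\lambda')$ whenever $0\le\lambda\le\lambda'$.* □

The bid boxes of [15, (2.2)] satisfy (A1), as do energy budgets shared by the units of one leader. Condition (A2) says that every imbalance can be settled at a finite cost. Condition (A3) covers all $\ell_r$-norms of $\lambda$ or of $\mu$, and their squares. The single-node market of [15, §2] has $A=\mathbf 1^\top$. It satisfies (A2) once finite prices for deficit and surplus are added. Remark 5.4 shows that (A2) cannot simply be omitted.

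For $\beta\in(0,1]$, the set $O_\beta(x)$ of *outcomes* consists of the pairs $(l,\pi)$ taken from primal and dual solutions of (2.1) with data $(b(x),c(x))$. The set $O_0(x)$ is defined in the same way from (2.3).

**Lemma 2.2** (Properties of outcomes). *Under Assumption 2.1, the sets $O_\beta(x)$ are nonempty and the graph of $(\beta,x)\mapsto O_\beta(x)$ over $[0,1]\times X$ is compact. Moreover, there is a constant $L$ such that every $(l,\pi)\in O_\beta(x)$ extends to a solution $(y,\mu)$ of LP$(\tilde b,c(x))$, where*

$$
\mu=(\pi,\lambda),\qquad\lambda=\lambda(\pi,p),\qquad \tilde b=(\tilde d,-\tilde g),\qquad |\tilde b-b(x)|\le L\beta .
$$

*For this solution,*

$$
u_i(l,\pi)=\sum_{k\in J_i}\big(m_kl_k+\tilde g_k\lambda_k\big). \tag{2.4}
$$

*Proof.* By (A3) and $g\ge0$, replacing $\lambda$ by $\lambda(\pi,p)$ in a dual feasible point does not decrease the dual objective. Thus $\pi$ is part of a dual solution if and only if $(\pi,\lambda(\pi,p))$ is a dual solution, and such solutions exist by (A2). These points lie in a fixed compact set, on which the subgradients of $h$ are bounded by some $L$.

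We now use (2.2) and complementary slackness, eliminating $z$ by linear programming duality. It follows that $(l,\pi)\in O_\beta(x)$ if and only if, for some $s\in\partial h(\pi,\lambda(\pi,p))$ and $(\tilde d,-\tilde g)=b(x)-\beta s$,

$$
0\le l\le\tilde g,\qquad
(A^\top\pi-p)_k\,l_k=\lambda_k(\pi,p)\,\tilde g_k\ \text{ for all }k,\qquad
\pi\in\arg\max_{\pi'\in\Pi}\,(\tilde d-Al)^\top\pi' .
$$

This description is also valid for $\beta=0$. It defines a closed and bounded set of points $(\beta,x,l,\pi,s)$, which proves compactness. The middle relation gives (2.4). ∎

We denote the game with parameter $\beta$ by $\mathcal G_\beta$, so that $\mathcal G_0$ is the original EPEC. A *state* of $\mathcal G_\beta$ is a Borel probability measure $\rho$ on $\{(x,l,\pi):(l,\pi)\in O_\beta(x)\}$ whose $x$-marginal, the *bid distribution*, is a product $\sigma=\sigma_1\otimes\dots\otimes\sigma_N$. A state is *pure* if it is concentrated at one point. By Lemma 2.2, $O_\beta$ has a Borel selection, so every product $\sigma$ is the bid distribution of some state.

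For a set $I$ of leaders, put $u_I=\sum_{i\in I}u_i$. Let $\overline u_I^{\,\beta}(x)$ and $\underline u_I^{\beta}(x)$ be the maximum and minimum of $u_I$ over $O_\beta(x)$. By Lemma 2.2, these functions of $(\beta,x)$ are bounded, and respectively upper and lower semicontinuous. The optimistic and pessimistic best-response values are

$$
V_i^\beta(\sigma)=\sup_{x^i\in X_i}\int\overline u_i^{\,\beta}(x^i,x^{-i})\,d\sigma_{-i},\qquad
W_i^\beta(\sigma)=\sup_{x^i\in X_i}\int\underline u_i^{\beta}(x^i,x^{-i})\,d\sigma_{-i}.
$$

Fubini's theorem gives, for every state,

$$
\int u_i\,d\rho\ \le\ \int\overline u_i^{\,\beta}\,d\sigma\ \le\ V_i^\beta(\sigma). \tag{2.5}
$$

We call $\rho$ an *ε-equilibrium* of $\mathcal G_\beta$ if

$$
\operatorname{gap}_\beta(\rho):=\sum_{i=1}^N\Big(V_i^\beta(\sigma)-\int u_i\,d\rho\Big)\le\varepsilon ,
$$

and an *equilibrium* if the gap is zero. A pure equilibrium is thus a solution of the EPEC in the usual optimistic sense: all leaders solve their bilevel problems globally, with a common lower-level response. Other conventions are covered by Remark 4.4.

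### 2.3. On related results and techniques.

For fixed data, a sufficiently small regularization of a linear program is exact when the regularizer attains its minimum on the solution set. This goes back to Mangasarian and Meyer [16]; see [8] for convex programs and [9, 7] for recent work on the threshold. Theorem 3.2 is a version with moving data. Its tools, sign-compatible decompositions and proximity estimates, are classical [4, 17, 20]; see [5] for a survey.

For multi-leader games, the smoothing schemes of [10, 12] work with a unique follower response. The penalty reformulation of [11] allows several responses and gives each leader its own copy of them. It does not concern a rule for selecting prices. For networks with losses, [2] gives conditions ensuring unique dispatch and prices. We make no uniqueness assumption.

Pure equilibria may fail to exist in network markets [13, 22], and network auctions with losses are analyzed in [6]. General existence theorems for discontinuous games are due to Simon and Zame [21] and Reny [19]; see also [1]. The idea of a nearby strategy that protects a payoff against all strategies of the rivals is the uniform payoff security of Monteiro and Page [18]. Independence of tie-breaking is studied for auctions in [14] and abstractly in [3].

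Our passage from security to existence and to limits follows these ideas. What we add is that security holds for every market (2.3) satisfying Assumption 2.1, with a linear modulus and across different values of β. This yields the quantitative comparison between $\mathcal G_\beta$ and $\mathcal G_0$.

## 3. Regularizing a lower-level problem with moving data.

Assumption 2.1 is not needed in this section. For a fixed matrix $M$, let

$$
\operatorname{Sol}(f,r)=\arg\max\{f^\top v: Mv\le r\}.
$$

Both problems in LP$(b,c)$ have this form. For the dual, $M=B^\top$ and $(f,r)=(b,c)$. For the primal, $M$ stacks $B$, $-B$ and $-I$, with $f=-c$ and $r=(b,-b,0)$.

We use the following proximity theorem; see [20, Theorem 10.5] or [17]. There is a constant $\kappa$, depending only on $M$, such that whenever both solution sets are nonempty,

$$
\operatorname{dist}\big(v,\operatorname{Sol}(f,r')\big)\le\kappa\,|r-r'|\qquad\text{for all }v\in\operatorname{Sol}(f,r). \tag{3.1}
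$$

We also need the decomposition used in [4], whose short proof we recall.

**Lemma 3.1** (Finitely many directions). *There is a finite set $\mathcal A(M)$ of vectors of unit $\ell_1$-norm with the following property. For every $r$ and all $v,v'$ feasible for $Mv\le r$, one can write $v'-v=\sum_a t_aa$, summing over a subset of $\mathcal A(M)$, where $t_a>0$ and all the points $v+t_aa$ and $v'-t_aa$ are feasible.*

*Proof.* Assign to each row of $M$ one of the conditions $(Ma)_k\ge0$, $(Ma)_k\le0$ or $(Ma)_k=0$. Each of the finitely many assignments defines a finitely generated cone. Let $\mathcal A(M)$ collect normalized nonzero generators of all these cones.

Decompose $v'-v$ in the cone given by the signs of $M(v'-v)$. In each row $k$, the numbers $t_a(Ma)_k$ have the same weak sign and sum to $(Mv'-Mv)_k$. Hence the $k$th components of $M(v+t_aa)$ and $M(v'-t_aa)$ lie between $(Mv)_k$ and $(Mv')_k$. ∎

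### 3.1. The selected multipliers.

With the convention $\min\emptyset=+\infty$, define

$$
\gamma(b)=\min\{|a^\top b|:a\in\mathcal A(B^\top),\ a^\top b\ne0\}>0,\qquad
L_h(\mu)=\max\{|s|:s\in\partial h(\mu)\},
$$

and

$$
S(b,c,\xi)=\arg\min\{h(\mu)-\xi^\top\mu:\ \mu\in D(b,c)\}.
$$

Note that $\gamma(b)$ depends on neither $c$ nor $h$.

**Theorem 3.2** (Regularized multipliers with moving data). *Let $h$ be finite and convex.*

*(i) Let $\beta>0$. If one of the sets $D_\beta(b+\beta\xi,c)$ and $S(b,c,\xi)$ contains a point $\mu$ with $\beta\,(|\xi|+L_h(\mu))<\gamma(b)$, then the two sets are equal.*

*(ii) Let $\beta_j\downarrow0$, $\xi_j\to\xi$, $c_j\to c$ and $\mu_j\in D_{\beta_j}(b+\beta_j\xi_j,c_j)$. Then every accumulation point of $\{\mu_j\}$ belongs to $S(b,c,\xi)$.*

*(iii) If $\mu\in D(b,c)$ and $\xi\in\partial h(\mu)$, then $\mu\in D_\beta(b+\beta\xi,c)$ for all $\beta>0$.*

*Proof.* We first show that

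$$
|f-b|<\gamma(b)\quad\Longrightarrow\quad D(f,c)\subset D(b,c). \tag{3.2}
$$

Let $\mu'\in D(f,c)$, let $\nu$ be dual feasible, and decompose $\nu-\mu'$ by Lemma 3.1. Each direction $a$ satisfies $f^\top a\le0$. Thus $b^\top a<\gamma(b)$, which forces $b^\top a\le0$. Summing gives $b^\top\nu\le b^\top\mu'$, proving (3.2).

For item (i), we claim that there is $s\in\partial h(\mu)$ such that $\mu\in D(f,c)$, where $f=b+\beta(\xi-s)$. Any such $f$ satisfies $|f-b|<\gamma(b)$. If $\mu\in D_\beta(b+\beta\xi,c)$, the claim is (2.2).

If $\mu\in S(b,c,\xi)$, optimality provides $s\in\partial h(\mu)$ with $(\xi-s)^\top(\nu-\mu)\le0$ for all $\nu\in D(b,c)$. Take any dual feasible $\nu$ and decompose $\nu-\mu$. Each direction has $b^\top a\le0$. If $b^\top a<0$, then $b^\top a\le-\gamma(b)$ and so $f^\top a<0$. If $b^\top a=0$, then $\mu+t_aa\in D(b,c)$ and so $f^\top a=\beta(\xi-s)^\top a\le0$. The claim follows by summation.

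Let $\Phi(\nu)=(b+\beta\xi)^\top\nu-\beta h(\nu)$. For every dual feasible $\nu$, the subgradient inequality gives

$$
\Phi(\nu)-\Phi(\mu)\le f^\top(\nu-\mu)\le0 .
$$

So $\mu$ maximizes $\Phi$ over the dual feasible set, and every maximizer lies in $D(f,c)\subset D(b,c)$. On $D(b,c)$, the function $\Phi(\nu)$ differs from $-\beta\,(h(\nu)-\xi^\top\nu)$ by a constant. This proves (i).

For item (ii), pass to a subsequence with $\mu_j\to\bar\mu$. Since $L_h$ is locally bounded, (i) gives $\mu_j\in S(b,c_j,\xi_j)$ for large $j$. In particular, the primal constraints with right-hand side $b$ are feasible. As $B^\top\bar\mu\le c$, the set $D(b,c)$ is nonempty. By (3.1), $\bar\mu\in D(b,c)$, and every $\nu\in D(b,c)$ is a limit of points $\nu_j\in D(b,c_j)$. It remains to pass to the limit in

$$
h(\mu_j)-\xi_j^\top\mu_j\le h(\nu_j)-\xi_j^\top\nu_j .
$$

Item (iii) is (2.2) with $s=\xi$. ∎

**Remark 3.3** (When the minimal norm survives). The choice $\xi_j=0$, $c_j=c$ in (ii) gives the selection property (3.12) of [15, Theorem 3.3]. Item (ii) extends that property to all convergent costs and to right-hand sides $b+o(\beta)$. By (iii), $o(\beta)$ cannot be replaced by $O(\beta)$.

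Suppose that the leaders influence only $c$, and that all subgradients of $h$ are bounded by $L>0$, as for a norm. Then (i) shows that for $\beta<\gamma(b)/L$ the regularized multipliers are exactly the $h$-minimal ones, at all bids simultaneously. In that case the minimal-norm property holds at equilibrium too. □

### 3.2. Steering the solution.

Suppose that an agent gains from a large value of $w^\top v$ and can perturb the objective $f$. The natural perturbation is $tw$. On a bounded feasible set and against a disturbance of size $\eta$, monotonicity then bounds the decrease of $w^\top v$ by $O(\eta/t)$. If the perturbation itself costs $O(t)$, this bounds the total loss only by $O(\sqrt\eta)$. A better direction prevents any decrease, with a perturbation of size $O(\eta)$.

**Lemma 3.4** (A robust direction). *There is a constant $K$, depending only on $M$, with the following property. For every $w\ge0$ there is $e\ge0$, with $|e|\le K$ and $e_k=0$ whenever $w_k=0$, such that for all $r,f,f'$ and $\eta>0$,*

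$$
|f'-f-\eta e|\le\eta,\quad v\in\operatorname{Sol}(f,r),\quad v'\in\operatorname{Sol}(f',r)
\qquad\Longrightarrow\qquad w^\top v'\ge w^\top v .
$$

*Proof.* Consider the linear system

$$
e\ge0,\qquad e_k=0\ \text{ if }w_k=0,\qquad a^\top e\le-2\ \text{ for all }a\in\mathcal A(M)\text{ with }a^\top w<0 .
$$

A large multiple of $w$ solves it. As $w$ varies, only finitely many different systems arise. Fix one solution of each, and let $K$ be the largest of their norms.

Decompose $v'-v$ by Lemma 3.1. Optimality of $v$ and $v'$ gives $f^\top a\le0\le f'^\top a$ for each direction $a$. If $a^\top w<0$, then

$$
0\le f'^\top a\le f^\top a+\eta\,a^\top e+\eta\le-\eta ,
$$

which is impossible. Hence $a^\top w\ge0$ for every direction in the decomposition, and $w^\top(v'-v)\ge0$. ∎

## 4. Convergence of the regularized equilibria.

Assumption 2.1 is in force throughout this section. The constants denoted by $C$, and those implicit in $O(\cdot)$, depend only on the market data and on $h$. They may change from line to line.

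### 4.1. Securing the most favorable outcome.

By (2.4), a profit is the sum of a markup term, linear in the primal solution, and a rent term, linear in the dual solution. We protect the first by undercutting and the second by withholding.

**Proposition 4.1** (Secure bids). *There is a constant $C$ with the following property. For every set $I$ of leaders, every bid $x^I\in\prod_{i\in I}X_i$ and every $\delta>0$, there is a bid $\hat x^I$ with $0\le\hat x^I\le x^I$ and $|\hat x^I-x^I|\le C\delta$ such that*

$$
\underline u_I^{\beta'}(x')\ \ge\ \overline u_I^{\,\beta}(x^I,x^{-I})-C\delta \tag{4.1}
$$

*for all feasible $x^{-I}$, all $x'\in X$ with $|x'-(\hat x^I,x^{-I})|\le\delta$, and all $\beta,\beta'\in[0,\min\{\delta,1\}]$.*

*Proof.* Let $K$ and $\kappa$ be valid in Lemma 3.4 and (3.1) for both the primal and the dual constraint matrix. Put $\eta=(2L+1)\delta$ and $J=\bigcup_{i\in I}J_i$. Define

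$$
w^g_k=\begin{cases}g_k&\text{if }k\in J\text{ and }g_k>K\eta,\\0&\text{otherwise,}\end{cases}
\qquad
w^m_k=\begin{cases}m_k&\text{if }k\in J\text{ and }m_k>K\eta,\\0&\text{otherwise.}\end{cases}
$$

Padding with zeros, we regard $w^g$ as a weight on the $\lambda$-components of $\mu$, and $w^m$ as a weight on the $l$-components of $y$. Let $e^g$ and $e^m$ be the directions given by Lemma 3.4 for the dual and the primal problem, respectively. For $k\in J$, set

$$
\hat g_k=g_k-\eta e^g_k,\qquad \hat m_k=m_k-\eta e^m_k .
$$

Only components larger than $K\eta$ change, and they decrease by at most $K\eta$. The resulting bid $\hat x^I$ is therefore feasible by (A1). It does not depend on $x^{-I}$, $\beta$ or $\beta'$.

Let $x=(x^I,x^{-I})$, and take any $(l,\pi)\in O_\beta(x)$ and $(l',\pi')\in O_{\beta'}(x')$. Lemma 2.2 extends them to solutions $(y,\mu)$ of LP$(b_1,c_1)$ and $(y',\mu')$ of LP$(b_2,c_2)$, where

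$$
c_1=c(x),\qquad c_2=c(x'),\qquad |b_1-b(x)|\le L\delta,\qquad |b_2-b(x')|\le L\delta . \tag{4.2}
$$

The problems LP$(b_1,c_2)$ and LP$(b_2,c_1)$ are primal and dual feasible, hence solvable. By (3.1), there are a dual solution $\mu^\circ=(\pi^\circ,\lambda^\circ)$ of LP$(b_1,c_2)$ and a primal solution $y^\circ$ of LP$(b_2,c_1)$, with dispatch $l^\circ$, such that

$$
|\mu^\circ-\mu|\le\kappa|c_1-c_2|,\qquad |y^\circ-y|\le\kappa|b_1-b_2| . \tag{4.3}
$$

Since $b(x)=(d,-g)$ and $c(x)=(\varphi+m,0,q)$, the construction gives

$$
|b_2-b_1-\eta e^g|\le(2L+1)\delta=\eta,\qquad |(-c_2)-(-c_1)-\eta e^m|\le\delta\le\eta .
$$

In particular, both bounds in (4.3) are $O(\delta)$. The points $\mu^\circ$ and $\mu'$ solve dual problems with the same feasible set. Likewise, $y^\circ$ and $y'$ solve primal problems with the same feasible set. Two applications of Lemma 3.4 yield

$$
\begin{aligned}
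(w^g)^\top\lambda'&\ge(w^g)^\top\lambda^\circ\ge(w^g)^\top\lambda-C\delta,\\
(w^m)^\top l'&\ge(w^m)^\top l^\circ\ge(w^m)^\top l-C\delta .
\end{aligned}
$$

For both outcomes and all $k\in J$, the markup and the quantity appearing in (2.4) differ from $w^m_k$ and $w^g_k$ by $O(\delta)$. Dispatches and rents are uniformly bounded. Therefore

$$
\begin{aligned}
u_I(l,\pi)&=(w^m)^\top l+(w^g)^\top\lambda+O(\delta),\\
u_I(l',\pi')&=(w^m)^\top l'+(w^g)^\top\lambda'+O(\delta),
\end{aligned}
$$

and (4.1) follows. ∎

**Lemma 4.2** (Stability of best-response values). *Let $\delta>0$ and $\beta,\beta'\in[0,\min\{\delta,1\}]$. Let $\sigma$ and $\sigma'$ be bid distributions such that each $\sigma'_i$ is the image of $\sigma_i$ under a Borel map that moves points by at most $\delta$. Then, for every $i$, the numbers*

$$
V_i^\beta(\sigma),\quad W_i^\beta(\sigma),\quad V_i^{\beta'}(\sigma'),\quad W_i^{\beta'}(\sigma')
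$$

*lie within $C\delta$ of one another.*

*Proof.* Apply (4.1) with $I=\{i\}$, taking for $x'$ the bid $\hat x^i$ together with the image of $x^{-i}$. As $\hat x^i$ does not depend on $x^{-i}$, we can integrate and take the supremum over $x^i$. This gives $W_i^{\beta'}(\sigma')\ge V_i^\beta(\sigma)-C\delta$. Exchanging $x^{-i}$ with its image, and $\beta$ with $\beta'$, gives $W_i^\beta(\sigma)\ge V_i^{\beta'}(\sigma')-C\delta$. Since $W_i\le V_i$ in each game, the result follows. ∎

### 4.2. The main result.

Convergence of states means weak convergence of measures. For pure states, this is ordinary convergence of bids, dispatch and prices.

**Theorem 4.3** (Asymptotic properties of regularized equilibria). *Under Assumption 2.1, there is a constant $C$ such that the following statements hold.*

*(i) (Values.) For every $\beta\in[0,1]$, every bid distribution $\sigma$ and every $i$,*

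$$
|V_i^\beta(\sigma)-V_i^0(\sigma)|\le C\beta,\qquad |W_i^\beta(\sigma)-V_i^0(\sigma)|\le C\beta .
$$

*(ii) (Convergence.) Let $\rho_j$ be an $\varepsilon_j$-equilibrium of $\mathcal G_{\beta_j}$, with $\beta_j\to0$ and $\varepsilon_j\to0$. Then $\{\rho_j\}$ has accumulation points, and each of them is an equilibrium of $\mathcal G_0$. They are pure if the $\rho_j$ are pure.*

*(iii) (Existence.) For every $\beta\in(0,1]$, the game $\mathcal G_\beta$ has a finitely supported $C\beta$-equilibrium. The game $\mathcal G_0$ has an equilibrium, possibly mixed.*

*(iv) (Converse and rate.) Let $\beta,\beta'\in[0,1]$ with $\delta=\max\{\beta,\beta'\}>0$, and let $\rho$ be an $\varepsilon$-equilibrium of $\mathcal G_\beta$. Put $\theta=\delta$ if $\rho$ is pure, and $\theta=\sqrt\delta$ otherwise. By lowering the bids by at most $C\theta$, one obtains a bid distribution $\sigma'$, concentrated at one point if $\rho$ is pure, with the following property. Every state of $\mathcal G_{\beta'}$ with bid distribution $\sigma'$ is an $(\varepsilon+C\theta)$-equilibrium, and gives each leader an expected profit within $\varepsilon+C\theta$ of that under $\rho$.*

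*(v) (Limit prices.) At every equilibrium of $\mathcal G_0$, and so at every accumulation point in (ii), the following holds almost surely. For each $i$, the price $\pi$ maximizes the rent*

$$
\sum_{k\in J_i}g_k\,\big[(A^\top\pi)_k-p_k\big]^+
$$

*over all optimal prices of (2.3) at the bids $x$. If $A=\mathbf 1^\top$ and $l\ne0$, then $\pi$ is the largest optimal price.*

*Proof.* Item (i) is Lemma 4.2 with $\sigma'=\sigma$, $\beta'=0$ and $\delta\downarrow\beta$.

For item (ii), all states are supported in one compact set, so accumulation points exist. Suppose that $\rho_j\to\rho$ along a subsequence, and let $\sigma^j$ and $\sigma$ be the corresponding $x$-marginals. Weak limits of product measures are products, and weak limits of point masses are point masses. Since the graph in Lemma 2.2 is closed, $\rho$ is a state of $\mathcal G_0$. By continuity, $\int u_i\,d\rho_j\to\int u_i\,d\rho$.

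Fix $x^i\in X_i$ and $\delta>0$, and take $\hat x^i$ from Proposition 4.1. By (2.5), every term of the gap is nonnegative, so

$$
\int u_i\,d\rho_j+\varepsilon_j\ \ge\ V_i^{\beta_j}(\sigma^j)\ \ge\ \int\underline u_i^{\beta_j}(\hat x^i,x^{-i})\,d\sigma^j_{-i}.
$$

The last integrand is bounded and jointly lower semicontinuous in $(\beta,x^{-i})$. The portmanteau theorem, followed by (4.1), gives

$$
\int u_i\,d\rho\ \ge\ \int\underline u_i^{0}(\hat x^i,x^{-i})\,d\sigma_{-i}\ \ge\ \int\overline u_i^{\,0}(x^i,x^{-i})\,d\sigma_{-i}-C\delta .
$$

As $\delta$, $x^i$ and $i$ are arbitrary, $\operatorname{gap}_0(\rho)=0$.

For item (iii), take a finite $\beta$-net in each $X_i$, and choose one outcome in $O_\beta(x)$ for each profile $x$ of net points. By Nash's theorem, the resulting finite game has a mixed equilibrium $\sigma$. It defines a finitely supported state $\rho$ of $\mathcal G_\beta$. Given $x^i\in X_i$, take $\hat x^i$ from Proposition 4.1 with $\delta=\beta$, and let $\check x^i$ be a net point within $\beta$ of $\hat x^i$. Then

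$$
\int\overline u_i^{\,\beta}(x^i,x^{-i})\,d\sigma_{-i}
\le\int\underline u_i^{\beta}(\check x^i,x^{-i})\,d\sigma_{-i}+C\beta
\le\int u_i\,d\rho+C\beta .
$$

Hence $\operatorname{gap}_\beta(\rho)\le NC\beta$. Letting $\beta\to0$ and using (ii) produces an equilibrium of $\mathcal G_0$.

For item (iv), let $I$ be the set of all leaders and let $\sigma$ be the bid distribution of $\rho$. We first construct lowered bids $x'$, with $|x'-x|\le C\theta$, such that

$$
\underline u_I^{\beta'}(x')\ \ge\ \overline u_I^{\,\beta}(x)-C\theta . \tag{4.4}
$$

If $\rho$ is pure with bids $x$, take $x'=\hat x^I$ from Proposition 4.1.

In the mixed case, each leader's change must depend only on its own bid, so that independence is preserved. We take $x'=(1-\theta)x$ for every $x\in X$. Given outcomes in $O_\beta(x)$ and $O_{\beta'}(x')$, introduce the data (4.2) and the auxiliary solutions (4.3), whose bounds are now $O(\theta)$. Optimality gives

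$$
(b_2-b_1)^\top(\mu'-\mu^\circ)\ge0,\qquad (c_1-c_2)^\top(y'-y^\circ)\ge0 .
$$

Here $b_2-b_1=(0,\theta g)+O(\delta)$ and $c_1-c_2=(\theta m,0,0)$, while $\mu'-\mu^\circ$ is uniformly bounded. Dividing by $\theta$, we obtain

$$
g^\top\lambda'\ge g^\top\lambda^\circ-C\delta/\theta\ge g^\top\lambda-C\theta,\qquad
m^\top l'\ge m^\top l^\circ\ge m^\top l-C\theta .
$$

Together with (2.4), this proves (4.4).

In both cases, let $\sigma'$ be the distribution of $x'$, and let $\rho'$ be any state of $\mathcal G_{\beta'}$ with this bid distribution. By (4.4) and Lemma 4.2,

$$
\int u_I\,d\rho'\ge\int u_I\,d\rho-C\theta,\qquad
|V_i^{\beta'}(\sigma')-V_i^\beta(\sigma)|\le C\theta\quad\text{for all }i .
$$

Thus $\operatorname{gap}_{\beta'}(\rho')\le\varepsilon+C\theta$. Moreover,

$$
\int u_i\,d\rho\in\big[V_i^\beta(\sigma)-\varepsilon,\ V_i^\beta(\sigma)\big],\qquad
\int u_i\,d\rho'\in\big[V_i^{\beta'}(\sigma')-\varepsilon-C\theta,\ V_i^{\beta'}(\sigma')\big],
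$$

which gives the assertion on profits.

For item (v), equality holds throughout (2.5) at an equilibrium. So, almost surely, $u_i(l,\pi)=\overline u_i^{\,0}(x)$ for all $i$. If $\pi'$ is any optimal price at $x$, then $(l,\pi')\in O_0(x)$. By (2.4), with $\tilde g=g$, the profits at $(l,\pi)$ and $(l,\pi')$ differ only in the rent term. Hence $\pi$ maximizes that term.

Finally, let $A=\mathbf 1^\top$ and $l_k>0$ for some $k$. Then $g_k>0$ and $\pi\ge p_k$, so a larger optimal price would strictly increase the rent of the owner of unit $k$. No such price can exist. ∎

Take $\beta=\varepsilon=0$ in (iv) and combine it with (ii). This shows that the bid distributions and profits of the equilibria of $\mathcal G_0$ are exactly the limits of those of approximate regularized equilibria whose tolerance tends to zero.

**Remark 4.4** (Other conventions). Suppose that the ISO resolves the remaining ties by a fixed Borel rule, or that the leaders evaluate bids pessimistically. At a Nash equilibrium of either game, leader $i$ earns at least $W_i^\beta(\sigma)$. By (i), the corresponding state is an $O(\beta)$-equilibrium of $\mathcal G_\beta$, so (ii) and (v) apply to it.

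The same is true if leaders produce and are paid for $\min\{l_k,g_k\}$ only, the excess being an outside reserve as in [15, §4.2]. Indeed, by Lemma 2.2 this changes all profits by $O(\beta)$. □

We turn to the existence question raised in [15]. Let $\Gamma(\beta)$ be the infimum of $\operatorname{gap}_\beta$ over the pure states.

**Corollary 4.5** (A small regularization cannot create a pure equilibrium). *Under Assumption 2.1,*

$$
|\Gamma(\beta)-\Gamma(0)|\le C\beta\qquad\text{for all }\beta\in[0,1].
$$

*If $\mathcal G_0$ has no pure equilibrium, then $\Gamma(0)>0$, and $\mathcal G_\beta$ has no pure $\varepsilon$-equilibrium whenever $\varepsilon+C\beta<\Gamma(0)$.*

*Proof.* The estimate follows by applying Theorem 4.3(iv) in both directions. If $\Gamma(0)=0$, then Theorem 4.3(ii) with $\beta_j=0$ provides a pure equilibrium of $\mathcal G_0$. ∎

## 5. Putting the results in perspective.

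In the examples below there is a single node, and each leader owns one unit.

### 5.1. A three-agent market.

**Example 5.1** (Overpricing persists at equilibrium). We take one of the instances in [15, §5.2.2]:

$$
\varphi=(\tfrac12,1,\tfrac32),\qquad p^{\max}=(1,\tfrac54,3),\qquad g^{\max}=(1,2,3),\qquad d=2 .
$$

The bids satisfy $\varphi\le p\le p^{\max}$ and $0\le g\le g^{\max}$. We add free disposal and a deficit price of 4, so that $\Pi=[0,4]$. At any positive price, the total dispatch is at most 2.

*At every pure equilibrium of $\mathcal G_0$, the price is at least $3/2$ and exceeds the smallest optimal price.* Indeed, by offering the quantity $2-g_1$ at cost, leader 2 can obtain the price $3/2$. Hence $(\pi-1)l_2\ge(2-g_1)/2>0$. This gives $\pi>1\ge p_1$, so $l_1=g_1$ and $l_2\le2-g_1$. It follows that $\pi\ge3/2$ and $l_2=g_2$.

If $\pi$ were the smallest optimal price, then either there would be a deficit, or $l_3>0$ and $p_3=\pi$. In both cases $g_2<2$. Leader 2 could then sell slightly more at the same price, a contradiction.

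By Theorem 4.3(ii), for no $h$ satisfying (A3) do pure regularized equilibria accumulate at a point carrying the smallest optimal price.

Exact regularized equilibria do exist for the two main regularizers of [15]. Let $0<\beta\le1/2$, $p=\varphi$, $g_1=1$, $g_3=3$ and

$$
g_2=1-\beta\quad\text{if }h=\|\lambda\|_\infty,\qquad\qquad
g_2=1-\tfrac32\beta\quad\text{if }h=\tfrac12\|\lambda\|_2^2 .
$$

Writing $s$ for the subgradient with respect to $\lambda$, we have $\tilde g=g+\beta s$. Then $\pi=3/2$ and $l=(1+\beta,1-\beta,0)$ form an outcome, with $s=(1,0,0)$ and $s=(1,\tfrac12,0)$, respectively.

We check that no deviation is profitable. If leader 1 or 2 deviates, the price stays at most $3/2$, since otherwise $l_3\ge3$.

- Leader 1 then has $s_1\le1$, so it earns at most its current profit $1+\beta$.
- Leader 2 earns a positive profit only if $\pi\in(1,\tfrac32]$. In that range $s_1=1$ or $s_1=\pi-\tfrac12$, respectively. Its profit is at most $(\pi-1)(1-\beta s_1)$, which increases with $\pi$ up to the current value $(1-\beta)/2$.
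- Leader 3 needs $\pi>3/2$ for a positive profit. But then $l_1+l_2\ge2$, so $l_3=0$.

The equilibrium price is thus $3/2$ for all these β. At the limit bids, the optimal prices form the interval $[1,3/2]$. Freezing those bids, as in [15, Theorem 4.3], selects its left endpoint, whereas the equilibria select its right endpoint. These statements concern global equilibria, and not the stationary points that a complementarity solver may return. □

### 5.2. Sharpness and the role of the assumptions.

**Example 5.2** (Regularization can destroy all equilibria). Take two sellers with $\varphi=0$ and $X_i=[0,1]^2$. Let $d=4$, $\Pi=[0,2]$ and $h=\|\lambda\|_\infty$. For $\beta\in[0,1]$, the total dispatch is at most $2+\beta<d$, so the price is always 2.

A leader bidding $m_i=0$ and $g_i=1$ has a maximal marginal rent, so some outcome assigns it the dispatch $1+\beta$. Therefore $V_i^\beta(\sigma)=2(1+\beta)$ for every $\sigma$. Since the total profit is at most $2(2+\beta)$,

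$$
\operatorname{gap}_\beta(\rho)\ge2\beta\qquad\text{for every state }\rho .
$$

The game $\mathcal G_0$ has a pure equilibrium with $g=(1,1)$, but no $\mathcal G_\beta$ with $\beta\in(0,1]$ has an equilibrium, pure or mixed. Consequently, the order β cannot be improved in Theorem 4.3(i) and (iii), in the tolerance of the pure case of (iv), or in Corollary 4.5. □

**Example 5.3** (Mixed states and withholding are needed). Take a seller with cost 0 and a buyer with valuation 3, so that $A=(1,-1)$ and $\varphi=(0,-3)$. Let $d=0$, $\Pi=[1,2]$, $m=0$ and $g\in[0,1]^2$. In $\mathcal G_0$ both marginal rents are positive, so $l=g$. The profits are $\pi g_1$ and $(3-\pi)g_2$.

Each leader earns at least 1 by bidding the quantity 1. It can also match its rival's quantity, which makes every price in $\Pi$ optimal. A pure equilibrium would therefore satisfy

$$
g_1,g_2>0,\qquad \pi g_1\ge2g_2,\qquad(3-\pi)g_2\ge2g_1 .
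$$

This implies $\pi(3-\pi)\ge4$, which is impossible. So mixed states are needed in Theorem 4.3(iii). By Corollary 4.5, no regularizer satisfying (A3) restores a pure equilibrium for small β.

Now freeze the bids at $g=(1,1)$, which violates (A1). Every state of $\mathcal G_0$ has gap $2+2-3=1$. For $h=\tfrac12\|\lambda\|_2^2$ and $\beta>0$, however, the outcome is unique, with $\pi=3/2$ and $l_1=l_2=1+3\beta/2$, and it is trivially an equilibrium. Without (A1), regularization can thus create equilibria, and their limit need not be an equilibrium. □

**Remark 5.4** (Unbounded prices). Consider one seller with $\varphi=m=0$ and $g\in[0,2]$, facing $d=1$ with no variable $z$, so that $\Pi=\mathbb R$. The bid $g=1$ makes every nonnegative price optimal, so $\mathcal G_0$ has no equilibrium. With $h=\tfrac12\lambda^2$, the price is $[1-g]^+/\beta$. The game $\mathcal G_\beta$ then has the equilibrium $g=0$, whose price $1/\beta$ diverges. Hence (A2) cannot be dropped from Theorem 4.3 or Corollary 4.5. □

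## Concluding Remarks.

In linear markets with withholding and bounded prices, the dual regularization of [15] approximates the whole game, with an error of order β in the leaders' incentives. Its effect on prices depends on what the leaders control. If they bid prices only, a norm regularizer selects minimal multipliers exactly for all small β. If they can also withhold, the limit equilibria carry the multipliers most favorable to them.

Two questions remain. We do not know whether the order √β for mixed states in Theorem 4.3(iv) is optimal. Also, our rates bound equilibrium gaps and changes of bids and profits. A rate for the distance from a regularized equilibrium to the set of exact equilibria would require an error bound for $\operatorname{gap}_0$, which we have not proved.
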